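# On invariant metrics for the solutions to the matrix equations $X^*J\pm JX=0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a square matrix $J$, the solutions of $X^*J+JX=0$ form the Lie algebra of the isometry group of $J$, and the solutions of $X^*J-JX=0$ form the tangent space of an associated symmetric space. Edelman and Jeong describe this space, for nonsingular $J$, as pseudo-Riemannian. We show that an invariant metric can fail to exist already for a nonsingular $4\times4$ matrix.

We then determine, for each of the two solution sets, all $J$ for which an invariant metric exists. The classification covers real bilinear, complex bilinear and complex sesquilinear forms, singular or not. It includes the list of nilpotent elements of the complex Lie algebras $\mathfrak{gl}_n$, $\mathfrak{so}_n$ and $\mathfrak{sp}_{2n}$ whose centralizers are quadratic Lie algebras.

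The failure can be nearly total. For square $n$ there is a nonsingular $n\times n$ bilinear form whose symmetric space has dimension about $n^{3/2}/3$, while every invariant symmetric form on it has rank below $3\sqrt n$. For nonsingular $J$, rank at least $\sqrt n/2$ is always attained.

## 1. Introduction

Let $J$ be an $n\times n$ matrix and let $G_J$ be the group of invertible $G$ with $G^*JG=J$. We treat three cases together: real matrices with $*=T$, complex matrices with $*=T$, and complex matrices with $*=H$. The group acts by conjugation on
$$\operatorname{sol}(J)=\{X:X^*J+JX=0\},\qquad \operatorname{cosol}(J)=\{X:X^*J-JX=0\},$$
the first of which is its Lie algebra. We ask when these actions preserve a metric.

**Definition 1.1.** A *form* on either space is a symmetric bilinear form, over $\mathbb C$ in the complex bilinear case and over $\mathbb R$ otherwise. A form $B$ is *invariant* if $B([X,Y],Z)+B(Y,[X,Z])=0$ for all $X\in\operatorname{sol}(J)$. It is *$G_J$-invariant* if the whole group preserves it. A *metric* is a nondegenerate form.

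The question comes from Edelman and Jeong [5]. For nonsingular $J$ with cosquare $C=J^{-*}J$, they compute both solution sets from the decomposition
$$\operatorname{cent}(C)=\operatorname{sol}(J)\oplus\operatorname{cosol}(J)$$
of the centralizer of $C$. They interpret it as the decomposition $\mathfrak h\oplus\mathfrak m$ of a pseudo-Riemannian symmetric space $U/G_J$, where $U$ is the group of units of $\operatorname{cent}(C)$. They construct the involution for every such $J$, but not a metric. A $U$-invariant metric on $U/G_J$ is the same thing as a $G_J$-invariant metric on $\operatorname{cosol}(J)$. When $C$ is diagonalizable the trace form provides one. In general there may be none. (The bases and dimensions in [5] do not rely on a metric.)

**Example 1.2.** Let $*=T$ and
$$J=\begin{bmatrix}0&-I_2\\ I_2&I_2\end{bmatrix},\quad \sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad \sigma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad \Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
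Write $A+tA'$ for $\begin{bmatrix}A&A'\\0&A\end{bmatrix}$. Solving the two equations gives
$$\operatorname{sol}(J)=\operatorname{span}(\Omega,\,tI,\,t\sigma_1,\,t\sigma_2),\qquad \operatorname{cosol}(J)=\operatorname{span}(I,\,\sigma_1,\,\sigma_2,\,t\Omega).$$
The brackets between these spaces span $\sigma_1,\sigma_2,t\Omega$. Both $I$ and $t\Omega$ commute with $\operatorname{sol}(J)$, so under an invariant form both are orthogonal to all these brackets. Hence $t\Omega$ is orthogonal to all of $\operatorname{cosol}(J)$, and there is no invariant metric.

If the pencil $J-\lambda J^*$ is singular, an invariant metric exists only for $J=0$. If it is regular, the answer depends on the partitions $\pi_\lambda$ listing the sizes of the Jordan blocks at each eigenvalue $\lambda\in\mathbb C\cup\{\infty\}$. We call $\lambda$ *ordinary* unless $*=T$ and $\lambda=\pm1$. An invariant metric exists exactly when every $\pi_\lambda$ is allowed by Table 1.

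| Eigenvalue | Allowed for both spaces | Allowed for $\operatorname{cosol}$ only | Allowed for $\operatorname{sol}$ only |
|---|---|---|---|
| ordinary | $(p^m,q)$ | none | none |
| $\lambda=1$, $*=T$ | $(p^m,q)$, $p$ odd; $(p,p)$, $p$ even | $(p^m,p-1,p-1)$, $p\ge3$ odd | $(p,1,1,1)$, $p\ge3$ odd |
| $\lambda=-1$, $*=T$ | $(p^m,q)$, $p$ odd; $(p)$, $p$ even | $(p^m,1,1)$, $p\ge3$ odd | none |

*Table 1. Here $p^m$ stands for $m\ge1$ blocks of size $p$, and $0\le q<p$, with $q=0$ meaning that the last block is absent.*

The dimension of $\operatorname{sol}(J)$ for complex $J$ was found by De Terán and Dopico [3, 4], and the structure of $G_J$ was studied by Szechtman [10]. The closest earlier classification is that of Ahmadi, Chaktoura and Szechtman [1], who determine when $\operatorname{sol}(J)$ is reductive for a bilinear form. Lie algebras with an invariant metric, called *quadratic*, form a much larger class. See [2] for these algebras and [8] for their role in the theory of symmetric spaces.

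The metrics for the entries $(p^m)$ of Table 1 are essentially known. They come from truncated current (Takiff) algebras; see Panyushev [9, (3.2) and Corollary 3.2] and [1, Proposition 8.1]. Yakimova [11, 12] studied nilpotent centralizers of arbitrary Jordan type, using the same splitting into skew-adjoint and self-adjoint parts. We are not aware of an earlier determination of which of them are quadratic.

Section 2 states the results, settles singular pencils, and reduces regular ones to a single eigenvalue. Section 3 shows that the conditions of Table 1 are necessary, with three families left to Appendix A. Section 4 constructs the metrics, and Section 5 proves the rank bounds.

## 2. Background

### 2.1. Warm up: Jordan blocks of equal size

The centralizer of a nilpotent matrix with $m$ blocks of size $p$ is the algebra of $m\times m$ matrices over $\mathbb C[t]/(t^p)$. Write $[t^i]f$ for the coefficient of $t^i$ in $f$. Then
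$$\tau(X,Y)=[t^{p-1}]\operatorname{tr}(XY)$$
is a conjugation-invariant metric, although the ordinary trace form is degenerate for $p>1$. With blocks of unequal sizes this formula is no longer well defined. Section 4 repairs it for the unequal sizes that need it.

### 2.2. Basics: the symmetric space

For nonsingular $J$, the map
$$X^\dagger=J^{-1}X^*J=J^{-*}X^*J^*$$
is an involution of $\operatorname{cent}(C)$ that reverses products [5]. Its $-1$ and $+1$ eigenspaces are $\operatorname{sol}(J)$ and $\operatorname{cosol}(J)$. Moreover $G_J=\{g:g^\dagger g=I\}$ and $C^\dagger=C^{-1}$.

For arbitrary $J$, replace $\operatorname{cent}(C)$ by the pairs $(X,Y)$ with $Y^*J=JX$ and $Y^*J^*=J^*X$. They form an algebra under $(X,Y)(X',Y')=(XX',Y'Y)$, with involution $(X,Y)\mapsto(Y,X)$. If $U$ is its group of units, then $U/G_J$ is again a symmetric space with tangent space $\operatorname{cosol}(J)$.

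### 2.3. Main results

**Theorem 2.1 (Singular pencils).** *Suppose $\det(J-\lambda J^*)$ vanishes identically. If $J\neq0$, neither $\operatorname{sol}(J)$ nor $\operatorname{cosol}(J)$ has an invariant metric. If $J=0$, both have $G_J$-invariant metrics.*

**Theorem 2.2 (Regular pencils).** *Suppose $J-\lambda J^*$ is regular.*

*(a) The space $\operatorname{cosol}(J)$ has an invariant metric if and only if every $\pi_\lambda$ is allowed for $\operatorname{cosol}$ in Table 1. It then has a $G_J$-invariant metric.*

*(b) The space $\operatorname{sol}(J)$ has an invariant metric if and only if every $\pi_\lambda$ is allowed for $\operatorname{sol}$ in Table 1. It has a $G_J$-invariant metric if and only if every $\pi_\lambda$ is allowed for both spaces.*

Lemma 2.6 below, with the construction that follows it, turns part (b) into a statement about centralizers.

**Corollary 2.3.** *The centralizer of a nilpotent element of a complex Lie algebra $\mathfrak g$ in the following list is quadratic exactly for these Jordan types:*

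- *for $\mathfrak g=\mathfrak{gl}_n$: $(p^m,q)$;*
- *for $\mathfrak g=\mathfrak{so}_n$: $(p^m,q)$ or $(p,1,1,1)$ with $p$ odd, and $(p,p)$ with $p$ even;*
- *for $\mathfrak g=\mathfrak{sp}_{2n}$: $(p^m,q)$ with $p$ odd, and $(2n)$.*

The family $(p,1,1,1)$ agrees with the low rank coincidences. The isomorphism $\mathfrak{so}_6\cong\mathfrak{sl}_4$ matches $(3,1,1,1)$ with $(2,2)$, and triality matches $(5,1,1,1)$ with $(4,4)$.

For $*=T$, blocks of even size at $1$ and blocks of odd size at $-1$ occur in pairs. Reading Table 1 for small $n$ therefore gives the following.

**Corollary 2.4.** *Let $J-\lambda J^*$ be regular. For $n\le3$, both spaces have $G_J$-invariant metrics. For $n=4$ the exceptions are $\pi_{-1}=(2,2)$ or $(2,1,1)$ when $*=T$, and $\pi_\lambda=(2,1,1)$ when $*=H$.*

Let $\rho(J)$ be the largest rank of an invariant form on $\operatorname{cosol}(J)$.

**Theorem 2.5 (Rank bounds).** *(a) If the $n\times n$ pencil $J-\lambda J^*$ is regular, then*
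$$\rho(J)\ge\frac{\sqrt n}{2}\qquad\text{and}\qquad \rho(J)\ge\frac{\dim\operatorname{cosol}(J)}{2n}.$$
*(b) For $*=T$ and $n=k^2$ there is a nonsingular integer matrix $J$ with*
$$\dim\operatorname{cosol}(J)=\frac{k(k^2+2)}3,\qquad \rho(J)\le3k-2<\frac{9\dim\operatorname{cosol}(J)}n.$$

### 2.4. Singular pencils

We use a grading that also appears, for ruling out reductivity, in [1, Section 4]. Let $\eta=\pm1$ and $\mathfrak w=\{X:X^*J=\eta JX\}$.

*Proof of Theorem 2.1.* For $J=0$ take $\operatorname{tr}(XY)$, or its real part if $*=H$. Now let $J\ne0$.

By [6, Theorem 2.1], $J$ is $*$-congruent over its field to a direct sum of a nonsingular matrix and nilpotent Jordan blocks. The summands with singular pencil are the nilpotent blocks of odd size $2s+1$. Let $V_1$ and $V_{-1}$ be spanned by the odd-numbered and even-numbered basis vectors of these blocks, and let $V_0$ be the sum of the other summands. The matrix $\Delta$ that acts by $j$ on $V_j$ lies in $\operatorname{sol}(J)$.

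Each $X\in\mathfrak w$ satisfies $(J-\mu J^*)X=\eta X^*(J-\mu J^*)$, so it preserves $\ker(J-\mu J^*)$. For all but finitely many real $\mu$, this kernel is spanned by the vectors $(1,0,\mu,0,\dots,\mu^s)^T$ of the odd blocks. As $\mu$ varies these vectors span $V_1$. Thus $X$ preserves $V_1$, and hence also
$$V_1\oplus V_0=\{v:v^*JV_1=v^*J^*V_1=0\}.$$
So $\operatorname{ad}\Delta$ has no negative eigenvalue on $\mathfrak w$. An invariant metric pairs the eigenspace for $j$ with that for $-j$. It therefore suffices to find a positive eigenvalue.

If $V_{-1}=0$, then $JV_1=J^*V_1=0$ and $V_0\ne0$. Any nonzero map $V_0\to V_1$ lies in $\mathfrak w$ and has eigenvalue $1$.

Otherwise some odd block has $s\ge1$. Within that block put
$$u=(1,0,2,0,\dots,2^s)^T,\quad u'=(2^s,0,\dots,2,0,1)^T,\quad f=J^Tu,\quad g=Ju'.$$
Then $Ju=2f$ and $J^Tu'=2g$. The real matrix $X=ug^T+\eta u'f^T$ is nonzero and satisfies
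$$X^TJ=gf^T+2\eta fg^T=\eta JX.$$
It maps $V_{-1}$ to $V_1$ and kills $V_0\oplus V_1$, so it has eigenvalue $2$. ∎

### 2.5. Regular pencils and two models

Let $t$ be a nilpotent operator of Jordan type $\pi$ on a complex vector space $M$, and let $\Lambda=\operatorname{cent}(t)$. A *model* consists of a group $\mathcal G$, its Lie algebra $\mathfrak h$, and a space $\mathfrak w$ on which they act. There are two kinds.

- In the *linear model*, $\mathcal G=\Lambda^\times$ and $\mathfrak h=\mathfrak w=\Lambda$.
- In the *$\varepsilon$-model*, where $\varepsilon=\pm1$, the space $M$ has a nondegenerate bilinear pairing with $\langle v,u\rangle=\varepsilon\langle u,v\rangle$, whose adjoint satisfies $t^\dagger=-t$. Put $\Lambda^\pm=\{x\in\Lambda:x^\dagger=\pm x\}$. Then $\mathcal G=\{g\in\Lambda:g^\dagger g=1\}$, $\mathfrak h=\Lambda^-$ and $\mathfrak w=\Lambda^\eta$.

The sign $\eta$ is $-1$ for $\operatorname{sol}$ and $+1$ for $\operatorname{cosol}$. For $\operatorname{sol}(J)$ the next reduction is standard; see [1, Sections 6 and 7].

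**Lemma 2.6.** *Let $J-\lambda J^*$ be regular. After complexification in the real and sesquilinear cases, the action of $\operatorname{sol}(J)$ on either solution set is a direct sum of models of the types $\pi_\lambda$. For $*=H$ there is one linear model for each eigenvalue. For $*=T$ there is one linear model for each ordinary pair $\{\lambda,1/\lambda\}$ and one $\varepsilon$-model for each eigenvalue $\varepsilon=\pm1$. The group $G_J$ acts through the product of the groups $\mathcal G$.*

*Proof.* Replacing $J$ by $J+cJ^*$, with $c\ne\pm1$ real, changes neither $G_J$ nor the solution sets. It moves the eigenvalues by a Möbius map fixing $\pm1$. So we may assume that $J$ is nonsingular. The algebra $\operatorname{cent}(C)$ is a product with one factor for each eigenvalue.

If $*=H$, then $\dagger$ is antilinear, and both solution sets have complexification $\operatorname{cent}(C)$.

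If $*=T$, work over $\mathbb C$. Since $C^\dagger=C^{-1}$, the involution exchanges the factors for $\lambda$ and $1/\lambda$. For $\lambda\ne\pm1$, projection to one of them gives a linear model. On the generalized eigenspace for $\varepsilon$, the pairing with matrix $J+\varepsilon J^T=J^T(C+\varepsilon I)$ is nondegenerate and induces $\dagger$. There $t=C-C^{-1}$ is skew-adjoint, with the same Jordan block sizes and centralizer as $C$. ∎

Conversely, an $\varepsilon$-model with Gram matrix $F$ comes from $J=F(I+t)$, whose cosquare is $\varepsilon(I-t)^{-1}(I+t)$.

**Remark 2.7.** Complexification does not change the largest rank of an invariant form. The space of complex invariant forms is stable under complex conjugation, so its real points are Zariski dense. The same holds for forms invariant under $\prod\mathcal G$. Indeed, in the real case this group is the complex isometry group of a real matrix, and in the sesquilinear case it is connected.

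A *null vector* of a model is a nonzero $v\in[\mathfrak h,\mathfrak w]$ that lies in the radical of every invariant form on $\mathfrak w$. In a direct sum of models, $[\mathfrak h,\mathfrak w]$ is orthogonal to the other summands, because $\mathfrak h$ acts trivially on them. So a null vector in one model rules out an invariant metric on the sum.

### 2.6. Block notation

By the classification of nilpotent orbits [7, Section 1], an $\varepsilon$-model is an orthogonal sum of *pieces*
$$M_a=W_a\otimes\mathbb C[t]/(t^{p_a}),\qquad \langle w\otimes f,\,w'\otimes g\rangle=(w,w')_a\,[t^{p_a-1}]f(-t)g(t).$$
The pairing $(\,,)_a$ has symmetry sign $\varepsilon(-1)^{p_a-1}$. If this sign is $+1$, then $W_a$ is a line and we call the piece *single*. Otherwise $W_a$ is a symplectic plane and the piece is *double*. In the linear model the pieces are the Jordan blocks.

Let $P_a$ be the projection to $M_a$ and put $\Lambda_{ab}=P_a\Lambda P_b$. On $\Lambda_{aa}=\operatorname{End}(W_a)\otimes\mathbb C[t]/(t^{p_a})$, the involution fixes $P_a$ and negates both $t$ and $\mathfrak{sl}(W_a)$. For $p_a\ge p_b$ we have
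$$\Lambda_{ab}M_b\subset t^{p_a-p_b}M_a,\qquad \Lambda_{ba}\Lambda_{ab}\subset t^{p_a-p_b}\Lambda_{bb}.\tag{1}$$
In this case put $S_{ab}=t^{p_b-1}\Lambda_{ab}$. This nonzero space consists of all linear maps $M_b/tM_b\to t^{p_a-1}M_a$.

## 3. Obstructions to an invariant metric

Throughout this section $B$ is an invariant form on a model.

### 3.1. Ordinary eigenvalues

**Proposition 3.1.** *A linear model whose type is not of the form $(p^m,q)$ has a null vector.*

*Proof.* There are three distinct blocks with $p_a>p_b\ge p_c$. Invariance under the projections shows that $\Lambda_{ab}$ is orthogonal to every $\Lambda_{de}$ except $\Lambda_{ba}$.

Write a nonzero $v\in S_{ab}$ as $v=uw=[u,w]$, with $u\in S_{ac}$ and $w\in\Lambda_{cb}$ surjective. For $y\in\Lambda_{ba}$,
$$B(v,y)=-B(w,[u,y])=B(w,yu).$$
The image of $yu$ lies in $t^{p_a-1}M_b=0$. So $v$ is a null vector. ∎

### 3.2. The eigenvalues $\pm1$

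For $x\in\Lambda_{ab}$ with $a\neq b$, write $x_\pm=x\pm x^\dagger$. Then $\mathfrak w$ is the direct sum of the components $\mathfrak w_{ab}=\mathfrak w_{ba}=(\Lambda_{ab})_\eta$ and $\mathfrak w_{aa}=\Lambda_{aa}\cap\mathfrak w$. We use the same notation for $\mathfrak h$. For distinct $a,b,c$ and for $x,y\in\Lambda_{ab}$, $u\in\Lambda_{ac}$, $w\in\Lambda_{cb}$, block multiplication gives
$$[u_-,w_\eta]=(uw)_\eta,\qquad [u_-,y_\eta]=-(u^\dagger y)_\eta,\tag{2}$$
$$[z,x_\eta]=(zx-xz)_\eta\quad\text{for }z\in\mathfrak h_{aa}+\mathfrak h_{bb},\tag{3}$$
$$[x_-,z]=(xz-zx)_\eta\quad\text{for }z\in\mathfrak w_{aa}+\mathfrak w_{bb},\tag{4}$$
$$[x_-,y_\eta]=(yx^\dagger+\eta xy^\dagger)-(x^\dagger y+\eta y^\dagger x).\tag{5}$$

Our candidates for null vectors lie in $(S_{ab})_\eta$. We test them first against their own component and then against the others.

**Lemma 3.2.** *Let $a\ne b$ and $p_a\ge p_b$. Then $(S_{ab})_\eta$ is orthogonal to $\mathfrak w_{ab}$ in each of the following cases:*

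*(i) $p_a$ is even;*

*(ii) $p_a>p_b\ge p_c$ for a third piece $c$;*

*(iii) $b$ is double, and either $\eta=-1$ and $p_b<p_a$, or $\eta=1$ and $1<p_b<p_a-1$.*

*Proof.* Put $\beta(x,y)=B(x_\eta,y_\eta)$ for $x,y\in\Lambda_{ab}$.

(i) Taking $z=tP_a$ in (3) gives $\beta(tx,y)=-\beta(x,ty)$. Hence $\gamma(x,y)=\beta(t^{p_b-1}x,y)$ descends to $\Lambda_{ab}/t\Lambda_{ab}\cong W_a\otimes W_b$ and has symmetry sign $(-1)^{p_b-1}$.

By (3), $\gamma$ is invariant under $\mathfrak{sl}(W_a)\oplus\mathfrak{sl}(W_b)$, which acts irreducibly. By Schur's lemma it is a multiple of $(\,,)_a\otimes(\,,)_b$. That pairing has sign $(-1)^{p_a+p_b}=(-1)^{p_b}$, so $\gamma=0$.

(ii) Since $p_c\le p_b$, the products $uw$ with $u\in S_{ac}$ and $w\in\Lambda_{cb}$ span $S_{ab}$. By (2) and invariance,
$$\beta(uw,y)=B\big(w_\eta,(u^\dagger y)_\eta\big).$$
By (1) the image of $y$ lies in $tM_a$, while $u^\dagger t=-(tu)^\dagger=0$. So $u^\dagger y=0$.

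(iii) Let $j=0$ if $\eta=-1$ and $j=1$ if $\eta=1$. Put $Z=t^j\mathfrak{sl}(W_b)\subset\mathfrak w_{bb}$. We have $Z=[\mathfrak{sl}(W_b),Z]$, and $\mathfrak{sl}(W_b)$ commutes with $\mathfrak w_{aa}$. Therefore $B(Z,\mathfrak w_{aa})=0$.

Since $p_b>j$, the products $xz$ with $x\in t^{p_b-1-j}\Lambda_{ab}$ and $z\in Z$ span $S_{ab}$. By (4),
$$\beta(xz,y)=-B(z,[x_-,y_\eta]).$$
By (5) and (1), the $bb$ block of the bracket lies in $t^{p_a-1-j}\Lambda_{bb}$, which is zero because $p_a-1-j\ge p_b$. So the bracket lies in $\mathfrak w_{aa}$, and $\beta(xz,y)=0$. ∎

**Lemma 3.3.** *Let $a\ne b$ and $p_a\ge p_b$. Suppose that $\eta=1$, or that $p_b\ge3$, or that one of $a,b$ is double. Then $(S_{ab})_\eta$ lies in $[\mathfrak h,\mathfrak w]$ and is orthogonal to every component other than $\mathfrak w_{ab}$. If $\eta=1$, the same is true of all of $\mathfrak w_{ab}$.*

*Proof.* Let $\delta=0$ if $\eta=1$ and $\delta=1$ if $\eta=-1$, so that $T_c=t^\delta P_c\in\mathfrak w$ for all $c$. For $d\ne e$ and $x\in\Lambda_{de}$, formula (4) gives
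$$(t^\delta x)_\eta=[x_-,T_e]=-[x_-,T_d].$$
Since $\operatorname{ad}x_-$ is skew for the symmetric form $B$, this vector is orthogonal to $T_e$ and $T_d$. It is orthogonal to every other $T_c$ because $[x_-,T_c]=0$. Consequently each $T_c$ is orthogonal to every element of $\mathfrak w\cap t^\delta\Lambda$ whose diagonal blocks vanish.

Now let $x\in\Lambda_{ab}$, and let $Y$ lie in a component other than $\mathfrak w_{ab}$. Then $(t^{2\delta}x)_\eta=[(t^\delta x)_-,T_b]$, so
$$B\big((t^{2\delta}x)_\eta,Y\big)=-B\big(T_b,[(t^\delta x)_-,Y]\big).$$
The last bracket lies in $\mathfrak w\cap t^\delta\Lambda$ and has zero diagonal blocks, so the right side vanishes. This settles $\eta=1$. It also settles $p_b\ge3$, since then $S_{ab}\subset t^2\Lambda_{ab}$.

Finally let $\eta=-1$, let $d\in\{a,b\}$ be double, and put $\mathfrak s=\mathfrak{sl}(W_d)$. Then $\mathfrak h_{ab}=[\mathfrak s,\mathfrak h_{ab}]$. For $z\in\mathfrak s$, $X\in\mathfrak h_{ab}$ and $Y$ as above,
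$$B([z,X],Y)=B(z,[X,Y]),$$
and $[X,Y]$ has zero diagonal blocks. The off-diagonal components are sums of trivial and two-dimensional $\mathfrak s$-modules. They are therefore orthogonal to the adjoint module $\mathfrak s$. ∎

**Proposition 3.4.** *An $\varepsilon$-model whose type is not allowed by Table 1, for the given $\eta$, has a null vector.*

*Proof.* Every model with one piece is allowed, so there are at least two pieces. Let $a$ be a piece of the largest size $p$.

*Case $\eta=1$.* Lemma 3.3 always applies. If $p$ is even, use Lemma 3.2(i). If at least two pieces are smaller than $p$, use (ii). Otherwise, since the type is not allowed, there is exactly one smaller piece $b$, it is double, and $1<p_b<p-1$. Use (iii).

*Case $\eta=-1$.* If a piece smaller than $p$ is double, use Lemma 3.2(iii) and Lemma 3.3. So assume that all smaller pieces are single.

If $p$ is even, let $b$ be a largest piece other than $a$; then (i) holds. If $p$ is odd, there are at least two smaller pieces, because the type is not allowed. Let $b$ be a largest one among them; then (ii) holds.

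Lemma 3.3 completes the argument unless $a$ and $b$ are single and $p_b\le2$. In that event all pieces are single, so all sizes have the parity of $p$. The type is then $(p,2^k)$ with $p\ge2$ even and $k\geq1$, or $(p^m,1^k)$ with $p\ge3$ odd and $k\ge2$. Appendix A gives a null vector for each of these, apart from the allowed type $(p,1,1,1)$. ∎

## 4. Constructing the metrics

We define the form $\tau$ of Section 2.1 on a slightly larger algebra and then remove the excess with the following lemma.

**Lemma 4.1.** *Let a group act linearly on a finite-dimensional complex space $E$ and preserve a metric $\tau$. Let $D$ be the span of all vectors $gx-x$. If $K$ is a subspace of fixed vectors with $K\cap D=0$, then $E/K$ has a metric preserved by the group.*

*Proof.* Choose a complement $E'$ of $K$ that contains $D$. It is stable under the group and isomorphic to $E/K$. Let $R$ be the radical of $\tau|_{E'}$. Fixed vectors are orthogonal to $D$, so $R\cap D$ is orthogonal to $E'+K=E$. Thus $R\cap D=0$.

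We can therefore choose a form $\tau'$ on $E'$ that factors through $E'/D$ and is nondegenerate on $R$. The group preserves $\tau'$. The coefficient of $s^{\dim R}$ in $\det(\tau|_{E'}+s\tau')$ is nonzero, so this sum is a metric for generic $s$. ∎

**Proposition 4.2.** *Every model allowed by Table 1, other than those in its last column, has a $\mathcal G$-invariant metric.*

*Proof.* *(a) One piece of even size $p$.* If the piece is single, then $\Lambda$ is commutative and any metric will do. Suppose it is double, and let $j$ be as in the proof of Lemma 3.2(iii). Then $\mathfrak w$ is the direct sum of a space of scalar polynomials and the space of elements $t^jX$ with $X\in\mathfrak{sl}_2[t^2]$, modulo $t^p$. Take any metric on the first summand, and on the second take
$$(t^jX,t^jY)\mapsto[t^{p-2}]\operatorname{tr}(XY).$$
This depends only on $X$ and $Y$ modulo $t^{p-1}$. It is thus well defined and conjugation-invariant, and it is nondegenerate because $p-2$ is even.

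*(b) An extension of $\Lambda$.* The remaining types are $(p^m,q^r)$ with $r\le2$. If $r=0$, omit the second block row and column in what follows. Let $\Gamma$ be the algebra of matrices
$$X=\begin{bmatrix}X_{11}&t^{p-q}X_{12}\\X_{21}&X_{22}\end{bmatrix}$$
with polynomial blocks $X_{ij}$ and diagonal block sizes $m$ and $r$. Then $\Lambda$ is obtained from $\Gamma$ by reducing $X_{11}$ modulo $t^p$ and the other three blocks modulo $t^q$. On $\Gamma$ define
$$\begin{aligned}\tau(X,Y)&=[t^{p-1}]\operatorname{tr}(XY)\\&=[t^{p-1}]\big(\operatorname{tr}X_{11}Y_{11}+\operatorname{tr}X_{22}Y_{22}\big)+[t^{q-1}]\big(\operatorname{tr}X_{12}Y_{21}+\operatorname{tr}X_{21}Y_{12}\big).\end{aligned}$$
The radical of $\tau$ is a two-sided ideal. The quotient $\widetilde\Lambda$ is obtained by reducing $X_{11},X_{22}$ modulo $t^p$ and $X_{12},X_{21}$ modulo $t^q$. It carries the conjugation-invariant metric $\tau$ and the conjugation-invariant trace
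$$\operatorname{tr}:\widetilde\Lambda\to\mathbb C[t]/(t^p).$$
It maps onto $\Lambda$. The kernel $K$ consists of the matrices $\operatorname{diag}(0,X_{22})$ with $t^q\mid X_{22}$. This ideal is nilpotent, so units of $\Lambda$ lift to units of $\widetilde\Lambda$.

Call an element of $K$ *scalar* if $X_{22}=f(t)I_r$. Scalar elements are central in $\widetilde\Lambda$, because $t^q$ kills the off-diagonal blocks. The trace is injective on them, and it vanishes on all $gXg^{-1}-X$. Hence any space of scalar elements satisfies the hypothesis on $K$ in Lemma 4.1.

*(c) The linear model.* Here $r\le1$, so all of $K$ is scalar. Apply Lemma 4.1 to $\widetilde\Lambda$ and its group of units.

*(d) The $\varepsilon$-model with $p$ odd.* The pairing on $M$ is the residue of $u(-t)^TF(t)v(t)$, where $F=\operatorname{diag}(t^{-p}F_1,t^{-q}F_2)$ with constant invertible $F_i$, and $F(-t)^T=-\varepsilon F(t)$. The formula
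$$X^\dagger=F^{-1}X(-t)^TF$$
defines an involution of $\Gamma$ that lifts the given one. It satisfies $(\operatorname{tr}X^\dagger)(t)=(\operatorname{tr}X)(-t)$.

Since $p-1$ is even, $\dagger$ preserves $\tau$. So it descends to $\widetilde\Lambda$, and $\tau$ is nondegenerate on $\widetilde\Lambda^\eta$. This space maps onto $\Lambda^\eta$ with kernel $K^\eta=K\cap\widetilde\Lambda^\eta$.

The group $\widetilde{\mathcal G}=\{g\in\widetilde\Lambda:g^\dagger g=1\}$ maps onto $\mathcal G$. Indeed, any lift $g$ of an element of $\mathcal G$ has $g^\dagger g=1+\kappa$ with $\kappa\in K^+$. Then $g(1+\kappa)^{-1/2}$, defined by the finite binomial series, is a lift in $\widetilde{\mathcal G}$. So Lemma 4.1 gives the metric whenever $K^\eta$ is scalar. There are three cases.

- If $r\le1$, all of $K$ is scalar.
- For $(p^m,p-1,p-1)$ with $\varepsilon=\eta=1$, the small piece $b$ is double and $K=t^{p-1}\operatorname{End}(W_b)$. The self-adjoint operators on a symplectic plane are scalars, so $K^+$ is scalar.
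- For $(p^m,1,1)$ with $\varepsilon=-1$ and $\eta=1$, the small piece $b$ is again double. Replace $\widetilde\Lambda$ by the subspace on which $X_{22}\in\operatorname{End}(W_b)+t^{p-1}\operatorname{End}(W_b)$. This is a $\dagger$-stable subalgebra, since $(XY)_{22}=t^{p-1}X_{21}Y_{12}+X_{22}Y_{22}$. The form $\tau$ is nondegenerate on it, and it maps onto $\Lambda$ with kernel $t^{p-1}\operatorname{End}(W_b)$. The preceding argument applies. ∎

*Proof of Theorem 2.2.* Use Lemma 2.6 and Remark 2.7 to pass to the models. Propositions 3.1 and 3.4 give necessity. Proposition 4.2 gives group-invariant metrics for all allowed types except $(p,1,1,1)$. For that type, Appendix A.3 gives an invariant metric and shows that none is $G_J$-invariant. ∎

## 5. Rank count for invariant forms on $\operatorname{cosol}(J)$

*Proof of Theorem 2.5(a).* Consider a model of $\operatorname{cosol}(J)$ with $k$ Jordan blocks, the largest of size $p$. Let $\rho_0$ be the largest rank of an invariant form on it. The ordinary trace form on $M$ is invariant, and it is nondegenerate on the span of the $P_a$. So $\rho_0\ge k$ in a linear model and $\rho_0\ge k/2$ in an $\varepsilon$-model.

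Next order the pieces so that $p_1\ge\dots\ge p_l$, and put $p_{l+1}=0$. Represent elements of $\Lambda$ by polynomial matrices. Modulo $t^{p_a-p_{a+1}}$ they are block triangular with respect to the first $a$ pieces, by (1). Therefore
$$\chi_a(X)=\sum_{b\le a}\operatorname{tr}X_{bb}\in\mathbb C[t]/(t^{p_a-p_{a+1}})$$
vanishes on commutators.

It follows that the $p$ elements $t^iP_a$ with $0\le i<p_a-p_{a+1}$ are independent modulo $[\Lambda,\Lambda]$. To see this, apply $\chi_a$ for the least $a$ that occurs in a relation. In an $\varepsilon$-model, those with $i$ even lie in $\Lambda^+$, and there are at least $p/2$ of them. Every form on $\mathfrak w/[\mathfrak h,\mathfrak w]$ pulls back to an invariant form. Altogether, $\rho_0\ge\max(k,p)$ in a linear model and $\rho_0\ge\frac12\max(k,p)$ in an $\varepsilon$-model.

The model accounts for $n_0$ rows of $J$, where $n_0=2\dim M$ for a linear model with $*=T$ and $n_0=\dim M$ otherwise. Since $\dim M\le kp$ and $\dim\Lambda\le k\dim M$, we obtain
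$$\rho_0\ge\tfrac12\sqrt{n_0},\qquad \dim\mathfrak w\le2n\rho_0.$$
Sum over the models, using $\sum\sqrt{n_0}\ge\sqrt n$ and Remark 2.7. ∎

*Proof of Theorem 2.5(b).* Take the model with $\varepsilon=\eta=1$ and single pieces of sizes $p_a=2a-1$ for $a=1,\dots,k$. Give each $W_a=\mathbb C$ its standard pairing. Then $J=F(I+t)$ is a nonsingular integer matrix of size $k^2$, and
$$\dim\mathfrak w=\sum_{a=1}^ka+\sum_{b<a}(2b-1)=\frac{k(k^2+2)}3.$$
Let $B$ be an invariant form, and let $D=\bigoplus_a\mathfrak w_{aa}$ be the space of diagonal matrices of even polynomials. By Lemma 3.3, $D$ and the off-diagonal components are mutually orthogonal.

For $a>b$, let $\iota:M_b\to M_a$ be multiplication by $t^{2(a-b)}$. Its adjoint is reduction modulo $t^{p_b}$. For $x=g(t)\iota$ and $y=h(t)\iota$, formula (5) reads
$$[x_-,y_+]=f(t)(P_a-P_b),\qquad f=t^{2(a-b)}\big(g(-t)h(t)+g(t)h(-t)\big).\tag{6}$$
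Every even multiple of $t^{2(a-b)}$ occurs as $f$. The element (6) is orthogonal to $\mathfrak w_{cc}$ for $c\ne a,b$, because $x_-$ commutes with $\mathfrak w_{cc}$.

We claim that $t^4D$ lies in the radical of $B$. Let $f$ be an even multiple of $t^4$, so that $fP_1=fP_2=0$. Let $a\ge3$ and $c\ne a$. List the integers $a,a-1,\dots,1$ with $c$ omitted. Consecutive entries differ by at most $2$, and the last is $1$ or $2$. So $fP_a$ is a telescoping sum of elements (6) that avoid $c$. Hence $fP_a\in[\mathfrak h,\mathfrak w]$ and $fP_a\perp\mathfrak w_{cc}$.

For even $g$, the element $g(t)I$ is central and therefore orthogonal to $[\mathfrak h,\mathfrak w]$. Since $gP_a=gI-\sum_{c\ne a}gP_c$, we also get $fP_a\perp\mathfrak w_{aa}$. This proves the claim.

By (4) and (6),
$$B(x_+,y_+)=-B\big(P_b,\,f(t)(P_a-P_b)\big),$$
which vanishes when $t^4\mid f$. This holds whenever $a-b\ge2$, and also when $a-b=1$ and $g(0)=0$. So the off-diagonal components contribute at most $k-1$ to the rank. The diagonal contributes at most $\dim D/t^4D=2k-1$. Thus $\rho(J)\le3k-2$. ∎

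## Appendix A. The remaining Jordan types for $\operatorname{sol}(J)$

Here $\eta=-1$ and all pieces are single. The form $B$ is an invariant form on the Lie algebra $\mathfrak h$, so $B([X,Y],Z)=B(X,[Y,Z])$.

### A.1. $\varepsilon=-1$, with at least two blocks of size 2

Two such pieces add up to $W\otimes\mathbb C[t]/(t^2)$, where $W$ is a quadratic plane. Choose $\Delta\in\mathfrak{so}(W)\subset\mathfrak h$ with eigenvalues $\pm1$ on $W$. Let $e,e'\in\operatorname{End}(W)$ be eigenvectors of $\operatorname{ad}\Delta$ for $2$ and $-2$. Both are self-adjoint, so the corresponding eigenspaces in $\mathfrak h$ are spanned by $te$ and $te'$.

The vector $te=\frac12[\Delta,te]$ is orthogonal to every eigenspace except possibly the one spanned by $te'$. But
$$2B(te,te')=B(\Delta,[te,te'])=0.$$
So $te$ is a null vector.

### A.2. $\varepsilon=-1$ and $\pi=(p,2)$, with $p\ge4$ even

Let $a$ and $b$ be the pieces of sizes $p$ and $2$, and let $x$ generate $\Lambda_{ab}$ over $\mathbb C[t]$. Then $X=x_-$ and $Y=(tx)_-$ span $\mathfrak h_{ab}$. By (5) and (1), $Z=[X,Y]=2t\,xx^\dagger$, which is a nonzero multiple of $t^{p-1}P_a$.

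Since $t^2x=0$, the element $Y$ commutes with every $A\in\mathfrak h_{aa}+\mathfrak h_{bb}+\mathbb CY$. For such $A$ we have $B(Z,A)=B(X,[Y,A])=0$. Also $B(Z,X)=-B(Y,[X,X])=0$. So $Z$ is a null vector.

### A.3. $\varepsilon=1$ and $\pi=(p^m,1^k)$, with $p\ge3$ odd and $k\ge2$

Write $M=\big(W\otimes\mathbb C[t]/(t^p)\big)\oplus W'$, where $W$ and $W'$ are quadratic spaces of dimensions $m$ and $k$. Then
$$\mathfrak h=\mathfrak h'\oplus\mathfrak{so}(W')\oplus N,$$
where $\mathfrak h'$ is supported on the first summand and $N\cong W\otimes W'$ is the off-diagonal part. Formula (5), applied to these two summands, gives
$$[u\otimes u',\,v\otimes v']=(u',v')\,t^{p-1}\,u\wedge v\in\mathfrak h',\tag{7}$$
where $(u\wedge v)w=(u,w)v-(v,w)u$. We have $N=[\mathfrak{so}(W'),N]$, and $\mathfrak{so}(W')$ commutes with $\mathfrak h'$. So $N\perp\mathfrak h'$.

*Suppose $m\ge2$.* Then also $N=[\mathfrak{so}(W),N]$, so $N\perp\mathfrak{so}(W')$. For $z\in\mathfrak{so}(W)\oplus\mathfrak{so}(W')$, formula (7) shows that the pairing $B([z,X],Y)=B(z,[X,Y])$ on $N$ has the shape $A_z\otimes(\,,)$, with $A_z$ bilinear on $W$.

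Since $\mathfrak{so}(W)W=W$, it follows that $B|_N=A\otimes(\,,)$ for some $A$. Now take $0\ne z\in\mathfrak{so}(W')$. Then
$$A\otimes(z\,\cdot,\cdot)=A_z\otimes(\cdot,\cdot).$$
The second factor is nonzero and skew on the left, and symmetric on the right. Hence $A=0$, and every nonzero element of $N$ is a null vector.

*Suppose $m=1$.* Then $\mathfrak h'$ is central, and $N\cong W'$ is abelian by (7). From $B([z,X],Y)=B(z,[X,Y])$ we get $B(N,N)=0$. What remains is an invariant pairing between $W'$ and $\mathfrak{so}(W')$.

The adjoint module of $\mathfrak{so}_k$ is trivial for $k=2$, is a sum of two three-dimensional modules for $k=4$, and is irreducible of dimension greater than $k$ for $k\ge5$. So the pairing vanishes for $k\ne3$, and again $N$ supplies null vectors.

For $k=3$ we have $\mathfrak h\cong\mathfrak h'\oplus(\mathfrak{so}_3\ltimes\mathfrak{so}_3^{\vee})$, where $\vee$ denotes the dual. The duality pairing is an invariant metric on the second summand (the trivial $T^*$-extension of [2]), and any metric will do on $\mathfrak h'$.

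No $G_J$-invariant metric exists in this last case. Let $g$ be $-1$ on the block of size $p$ and $+1$ on its orthogonal complement. If $J$ is real, choose this block to be generated by a real vector $u$ with $\langle u,t^{p-1}u\rangle\ne0$, so that $g$ is real. Then $g\in G_J$ negates $N$ and fixes $\mathfrak{so}(W')$. A $G_J$-invariant form therefore has $N\perp\mathfrak{so}(W')$, and so $N$ lies in its radical. ∎
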